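# From covers to load trees: on the facets of the process move program polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kerivin and Sirdey determined which source and target cover inequalities define facets of the process move program polytope, assuming that it is full-dimensional. These inequalities have unit coefficients on the arcs of a star. We give necessary and sufficient facet conditions for arbitrary nonnegative coefficients on *load trees*, with no assumption on the dimension. Load trees include the stars and, roughly speaking, are rooted trees of moves whose branches fit on a processor two at a time. Our conditions account for every facet that is supported by a load tree, contains the program interrupting all moves, and involves at least three moves. In particular, if no weight exceeds one third of any capacity, every nontrivial facet of the knapsack polytope attached to a move and its source or target yields a facet, and one third is best possible. The inequalities of a given tree can be separated in pseudo-polynomial time.

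## 1 Introduction

In the *process move programming problem*, processes have to be relocated among a set $U$ of processors. Each move $m$ of a set $M$ of $n$ moves has a positive integer weight $w_m$, a source $s_m$ and a target $t_m\ne s_m$. A move is either interrupted, which frees its source at the outset, or migrated. Migrations take place one at a time, and the cost of the interruptions is to be minimized.

Let $S(v)$ and $T(v)$ be the sets of moves with source $v$ and with target $v$, and let $E(v)=S(v)\cup T(v)$. If the integer $K_v\ge0$ is the initial free capacity of $v$, then $C_v=K_v+w(S(v))$ is the *capacity* available to the moved processes. The final state is feasible, that is, $w(T(v))\le C_v$.

A *program* is a sequence of distinct moves, the missing moves being interrupted. It is *admissible* if, however it is split into a prefix $X$ and a suffix $Y$, the load of each processor $v$ satisfies
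$$w(X\cap T(v))+w(Y\cap S(v))\le C_v. \tag{1}$$
Set $\delta_{mm}=1$ if $m$ is interrupted, and $\delta_{ij}=1$ if $i$ and $j$ are migrated with $i$ before $j$. All other entries are 0, and we write $z_m=1-\delta_{mm}$. The *process move program polytope* $P$ is the convex hull of the vectors $\delta$ of admissible programs.

Following their study of the uncapacitated case [11], Kerivin and Sirdey [9] introduced the *source* ($u=s_r$) and *target* ($u=t_r$) *cover inequalities*
$$\sum_{a\in A}\delta_{ar}+\sum_{b\in B}\delta_{rb}\le(|A|+|B|-1)z_r, \tag{2}$$
where $A\subseteq T(u)\setminus\{r\}$, $B\subseteq S(u)\setminus\{r\}$ and $w(A\cup B)+w_r>C_u$. For full-dimensional $P$, they characterized those that define facets [9, Propositions 13 and 14]. These inequalities underlie the branch-and-cut algorithm of [12]. We know of no later extension of the characterization.

Here we extend it in four respects: the coefficients are arbitrary, the star centered at $r$ becomes any load tree, $u$ need not be an end of $r$, and $P$ need not be full-dimensional. Section 2 defines load trees and their inequalities. Section 3.1 contains the main result (Proposition 2) and the classification of facets supported by load trees (Proposition 3). Sections 3.2 and 3.3 specialize the main result to knapsack facets and to covers. Section 3.4 deals with separation and gives instances where the new facets close the whole gap left by the inequalities of [9].

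## 2 Load trees

### 2.1 Basic properties

Let $\Pi$ be the set of pairs $(i,j)$ for which the program $[i,j]$ is admissible.

**Lemma 1**

*i) Every subsequence of an admissible program is admissible.*

*ii) Let $\pi=\pi_1\rho\pi_2$ be a program with $\pi_1\subseteq T(u)$, $\pi_2\subseteq S(u)$ and $\rho$ admissible. Then $\pi$ satisfies (1) for all $v\neq u$. In particular, it is admissible if $w(\pi\cap E(u))\le C_u$.*

*iii) Every affine function on $P$ has a unique expression*
$$f=\mu_0+\sum_{m\in M}\mu_mz_m+\sum_{(i,j)\in\Pi}\mu_{ij}\delta_{ij}. \tag{3}$$

*Proof.* Deleting a move increases no load, which gives i).

For ii), let $v\ne u$. No move of $\pi_1$ enters $v$ and no move of $\pi_2$ leaves it. Hence the load of $v$ is at most $w(S(v))$ during $\pi_1$, is the load due to $\rho$ alone during $\rho$, and is at most $w(T(v))$ during $\pi_2$.

By i), $\delta_{ij}$ vanishes on $P$ when $i\neq j$ and $(i,j)\notin\Pi$, so an expression (3) exists. Its coefficients are determined by the values of $f$ on the admissible programs of length 0, 1 and 2. □

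Exchanging the source and target of every move, keeping the $C_v$, and reading programs backwards preserves admissibility. All notions below respect this *reversal*, so a statement on a move of $E(u)$ only needs a proof for $T(u)$.

### 2.2 Tree inequalities

The idea of charging the arcs of a tree for disconnecting an overweight set comes from graph partitioning. It underlies the tree inequalities of Johnson, Mehrotra and Nemhauser [7] and the knapsack tree inequalities of Ferreira et al. [3], further studied in [1]. For stars, our construction amounts to multiplying a knapsack inequality by a variable, in the manner of Sherali and Adams [10]. Facets in ordering variables supported by two-arc paths appear in the work of Happach and Schulz on OR-precedence constraints [5].

Fix any processor $u$ and any move $r$. Put $\kappa=C_u-w_r$ if $r\in E(u)$, and $\kappa=C_u$ otherwise. Let
$$N=E(u)\setminus\{r\},\qquad N_1=\{k\in N:w_k\le\kappa\}.$$
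Consider a tree on $N\cup\{r\}$ with root $r$. For $k\in N$, let $p(k)$ be the parent of $k$, and let $V_k$ consist of $k$ and its descendants. The sets $V_k$ with $p(k)=r$ are the *branches*. The tree is a *load tree* if

- (T1) each branch is contained in $T(u)$ or in $S(u)$;
- (T2) each branch with at least two moves is contained in $N_1$, and its union with any other branch weighs at most $C_u$.

The star centered at $r$ is always a load tree. For $m\notin N\cup\{r\}$, we put $V_m=\{m\}$ and regard $r$ as the only ancestor of $m$.

For $k\in N$, let $e_k=(k,p(k))$ if $k\in T(u)$, and $e_k=(p(k),k)$ if $k\in S(u)$. Let $\bar e_k$ be the opposite pair. By (1) and Lemma 1, $e_k\in\Pi$ if and only if $k\in N_1$. Define
$$\xi_k=z_{p(k)}-\delta_{e_k}.$$
On a program, $\xi_k=1$ if the parent of $k$ is migrated while $k$ is interrupted or on the wrong side of it. Otherwise $\xi_k=0$. A sequence *follows the tree* if $\delta_{e_k}=1$ whenever it contains both $k$ and $p(k)$.

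A set $R\subseteq N$ is *rooted* if $p(k)\in R\cup\{r\}$ for all $k\in R$. It is *feasible* if moreover $w(R)\le\kappa$. Its *boundary* is
$$\partial R=\{k\in N\setminus R:p(k)\in R\cup\{r\}\}.$$
For feasible $R$, let $\pi_R$ be a program that follows the tree and lists $R\cap T(u)$, then $r$, then $R\cap S(u)$. It is admissible by Lemma 1, and its vector $\xi$ is the incidence vector $\chi^{\partial R}$.

**Proposition 1** *Let $\gamma\in\mathbb R_+^N$ vanish outside $N_1$ and satisfy $\gamma(\partial R)\ge1$ for every feasible $R$. Then the* tree inequality
$$\sum_{k\in N}\gamma_k\xi_k\ge z_r \tag{4}$$
*is valid for $P$.*

*Proof.* Take an admissible program. If $z_r=0$, the claim follows from $\xi\ge0$. Otherwise, (1) applied just before or just after $r$ shows that

(∗) the moves of $T(u)$ preceding $r$ and the moves of $S(u)$ following $r$ have total weight at most $\kappa$.

Let $R$ be the largest rooted set on which $\xi$ vanishes. By induction on the depth, all its moves are counted in (∗), so $R$ is feasible. By maximality, $\xi_k=1$ on $\partial R$, and (4) follows. □

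Inequality (4) is *reduced* if every $k$ with $\gamma_k=0$ forms a branch on its own. This always holds for the star, and Proposition 3 will show that no facet is lost by requiring it.

A feasible set $R$ is *tight* if $\gamma(\partial R)=1$. A program is *tight* if it is admissible and satisfies (4) with equality. The *core* of a program is empty if $z_r=0$. Otherwise it is $R\cup\{r\}$, with $R$ as in the preceding proof. A migrated move outside the core is *loose*, and a loose move without a loose parent is *free*.

**Lemma 2** *Let (4) be reduced and let $\pi$ be a tight program.*

*i) If $z_r=0$, then $\xi=0$. If the core is $R\cup\{r\}$, then $R$ is tight and $\xi=\chi^{\partial R}$.*

*ii) If $j$ is loose, then all moves of $V_j$ are loose and their order follows the tree.*

*iii) Deleting a free move from $\pi$ gives a tight program.*

*Proof.* If $z_r=0$, then $\xi_k=0$ for the children of $r$. The other moves of $N$ have $\gamma_k>0$, so $\xi_k=0$ by tightness. If $z_r=1$, then $1=\gamma^T\xi\ge\gamma(\partial R)\ge1$. A move $k\in N\setminus(R\cup\partial R)$ is not a child of $r$, so $\gamma_k>0$ and thus $\xi_k=0$. This proves i).

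By i), each child $l$ of a loose move has $\xi_l=0$. It is therefore migrated, on the side prescribed by $e_l$, and it is loose. This gives ii) by induction.

Finally, let $j$ be free. Its children have $\xi_l=0$ before and after the deletion of $j$. If $j\in N$, then $\xi_j$ remains 0 when $p(j)$ is interrupted, and remains 1 when $p(j)$ is in the core. Hence $\xi$ and $z_r$ do not change. □

## 3 Facets supported by load trees

### 3.1 Facet conditions

Let $Q$ be the convex hull of the vectors $y\in\{0,1\}^{N_1}$ such that $y\ge\chi^{\partial R\cap N_1}$ for some feasible $R$. This polytope depends only on the weighted tree and on $\kappa$. It is full-dimensional, since it contains every 0-1 vector with at most one zero.

When (4) is reduced, the vertices of $Q$ with $\gamma^Ty=1$ are exactly the vectors $\chi^{\partial R\cap N_1}$ with $R$ tight. Indeed, if such a vertex dominates $\chi^{\partial R\cap N_1}$, it exceeds it only on one-move branches with $\gamma_k=0$, and these moves can be removed from $R$.

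For $k\in N$, define the *excess*
$$\lambda_k=\min\{w(R)+w(V_k)-\kappa: R\text{ tight},\ k\in\partial R\},$$
with $\min\emptyset=+\infty$.

**Proposition 2** *A reduced tree inequality (4) of a load tree defines a facet of $P$ if and only if*

*i) $\gamma^Ty\ge1$ defines a facet of $Q$;*

*ii) $w(V_k\setminus V_j)\ge\lambda_k$ for every $k\in N$ and every child $j$ of $k$;*

*iii) for every $k\in N$ with $\bar e_k\in\Pi$, some tight program has $\delta_{\bar e_k}=1$.*

*Proof.* Let $g=\gamma^T\xi-z_r$. By Lemma 1, the functions $z_r$ and $\xi_k$, $k\in N_1$, are linearly independent on $P$. So $g\neq0$, and (4) defines a facet exactly when every affine function that vanishes on the tight programs is a multiple of $g$.

*Necessity.* Suppose that (4) defines a facet. Let $\beta^Ty=\beta_0$ hold at all vertices of $Q$ with $\gamma^Ty=1$. By Lemma 2, $\sum_{k\in N_1}\beta_k\xi_k-\beta_0z_r$ vanishes on the tight programs. Thus $(\beta,\beta_0)$ is a multiple of $(\gamma,1)$, which gives i). Condition iii) holds because $\delta_{\bar e_k}$ is not a multiple of $g$.

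Assume that ii) fails for $k$ and $j$. By reversal we may take $k\in T(u)$. Put $i=p(k)$ and
$$h=\xi_j-\delta_{ki}+\delta_{ji}.$$
Since $j\in N_1$ by (T2), we have $(j,i)\in\Pi$. This pair does not occur in $g$, so $h$ is not a multiple of $g$. We reach a contradiction by showing that $h$ vanishes on every tight program, using Lemma 2 in each case.

- If $i$ is interrupted, then $k$ is not in the core, and all three terms of $h$ vanish.
- If $i$ is loose, or if $j$ is in the core, then $j,k,i$ are migrated in this order and $h=0$.
- Otherwise, the core $R\cup\{r\}$ contains $i$ but not $j$. Then $\xi_j$ and $\delta_{ki}$ both equal 1 if $k\in R$, and both equal 0 if $k\in\partial R$. So $h=\delta_{ji}$. Suppose that $\delta_{ji}=1$. Then $j$ is loose and all of $V_j$ precedes $r$, so (∗) gives $w(R)+w(V_j)\le\kappa$. If $k\in\partial R$, this implies ii) for $k$ and $j$. If $k\in R$, then $R\cup V_j$ is feasible and $\gamma(\partial(R\cup V_j))=1-\gamma_j<1$. Both are impossible.

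*Sufficiency.* Assume i)–iii), and let $f$, written as in (3), vanish on the tight programs. The empty program is tight, so $\mu_0=0$.

First let $(i,j)\in\Pi$ with $i,j\ne r$ and $V_i\cap V_j=\emptyset$. Arrange $V_i\cup V_j$ as a sequence $\pi_1[i,j]\pi_2$ that follows the tree, with $\pi_1\subseteq T(u)$ and $\pi_2\subseteq S(u)$. If $\pi_1$ and $\pi_2$ are empty, it is admissible. Otherwise, its moves in $E(u)$ lie all in $T(u)$, or all in $S(u)$, or in two branches to which (T2) applies. They weigh at most $C_u$, so the sequence is admissible by Lemma 1.

This program has $z_r=0$ and $\xi=0$, and so do those obtained by deleting $i$, $j$ or both. The alternating sum of $f$ over these four tight programs gives
$$\mu_{ij}=0\quad\text{whenever } V_i\cap V_j=\emptyset. \tag{5}$$

For two moves $i,j$ of a program $\pi$, let $\mu^\pi(i,j)$ be $\mu_{ij}$ if $i$ precedes $j$, and $\mu_{ji}$ otherwise. For $j\neq r$, an ordering $\pi$ of $V_j$ that follows the tree is tight, and $j$ is free in it. Deleting $j$ yields
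$$\mu_j+\sum_{l\in V_j\setminus\{j\}}\mu^\pi(l,j)=0. \tag{6}$$
The terms of (6) do not depend on the ordering chosen. Now let $j$ be free in any tight program $\pi$. Deleting $j$, and using Lemma 2, (5) and (6), we obtain
$$\sum_{i\in\pi,\ i\text{ an ancestor of }j}\mu^\pi(i,j)=0. \tag{7}$$

We apply (7) three times.

First, let $j\notin N\cup\{r\}$, and take a tight set $R$, which exists by i). Insert $j$ in $\pi_R$ immediately before or immediately after $r$. If the resulting pair is in $\Pi$, the program is admissible by Lemma 1, hence tight. By (7), the coefficient of that pair is zero.

Second, let $j\in N$, say $j\in T(u)$, and let $i\ne p(j)$ be an ancestor of $j$. We show by induction on the depth of $i$ that $\mu_{ji}$ and $\mu_{ij}$ are zero whenever they are defined. Let $k$ be the child of $i$, and $l$ the child of $k$, such that $j\in V_l$. By ii), there is a tight set $R$ with $k\in\partial R$ and $w(R)+w(V_l)\le\kappa$.

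Put $V_j\setminus\{j\}$ at the front of $\pi_R$, following the tree, and insert $j$ immediately before or immediately after $i$. If the pair so formed is in $\Pi$, Lemma 1 applies with $\rho=[r]$ or $\rho=[r,j]$, and the program is admissible. Since $p(j)$ is interrupted, we still have $\xi=\chi^{\partial R}$. So the program is tight and $j$ is free. The migrated ancestors of $j$ are $i$ and the ancestors of $i$. The claim thus follows from (7) and the induction hypothesis.

Third, let $j\in N$ with $\bar e_j\in\Pi$, and take the program given by iii). There $j$ is migrated and $\xi_j=1$, so $j$ is free by Lemma 2. Equation (7) now reduces to $\mu_{\bar e_j}=0$.

Only the pairs $e_k$, $k\in N_1$, remain in $f$. Put $\beta_k=-\mu_{e_k}$. By (6), $\mu_j$ is the sum of $\beta_k$ over the children $k$ of $j$, for each $j\ne r$. Therefore
$$f=\sum_{k\in N_1}\beta_k\xi_k-\beta_0z_r$$
for some $\beta_0$. Evaluating $f$ at $\pi_R$ gives $\beta(\partial R\cap N_1)=\beta_0$ for every tight $R$. By i), $f$ is a multiple of $g$. □

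Assumption (T2) cannot simply be omitted. Take unit weights, $C_u=2$, $T(u)=\{a,a'\}$, $S(u)=\{b\}$ and $r\notin E(u)$, with no processor other than $u$ shared by two moves. Let $p(a')=a$ and $p(a)=p(b)=r$. Then $\xi_{a'}+\xi_a+\xi_b\ge z_r$ satisfies i)–iii). Yet it is the sum of the valid inequalities $\delta_{a'a}+\delta_{ab}\le z_a$ and $\delta_{ar}+\delta_{rb}-\delta_{ab}\le z_r$.

The next result shows that the form (4) is forced. We say that $f$ *involves* a move if this move occurs in a nonzero term of (3).

**Proposition 3** *Given a load tree, let*
$$f=\sum_{m\in M}\mu_mz_m+\sum_{k\in N_1}\mu_{e_k}\delta_{e_k}$$
*have arbitrary real coefficients and involve at least three moves. If $f\ge0$ defines a facet of $P$, then it is a positive multiple of a reduced tree inequality of a load tree with the same $u$ and $r$.*

*Proof.* Write $f=\sum_{m\ne r}\nu_mz_m+\sum_{k\in N_1}\gamma_k\xi_k-\gamma_0z_r$, with the convention $\gamma_m=\delta_{e_m}=0$ for $m\notin N_1$. A nonzero function involving at most two moves is not a multiple of $f$. It is thus nonzero at some program of the facet.

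We prove that $\nu_m=0$ and $\gamma_m\ge0$ for all $m\ne r$, working from the leaves upwards. Suppose that this is known on $V_m\setminus\{m\}$. An ordering of $V_m$ that follows the tree has $f=\nu_m$, so $\nu_m\ge0$. Deleting $V_m$ from a program of the facet leaves $f\ge0$, so every program of the facet satisfies
$$\nu_mz_m+\sum_{l\in V_m\setminus\{m\}}\gamma_l\xi_l\le\gamma_m\delta_{e_m}. \tag{8}$$
One with $z_m-\delta_{e_m}=1$ gives $\nu_m=0$. For $m\in N_1$, one with $\delta_{e_m}=1$ gives $\gamma_m\ge0$.

Some $\gamma_k$ is positive, and a program of the facet with $\xi_k=1$ shows that $\gamma_0>0$. We scale $f$ so that $\gamma_0=1$. If $\gamma_m=0$ and $l\in V_m\setminus\{m\}$, then (8), at a program of the facet with $\xi_l=1$, gives $\gamma_l=0$.

Hence every move of $N$ with zero coefficient can be made a leaf attached to $r$, without changing $f$. Each new branch lies within an old one, so (T1) and (T2) persist. In the new tree, $f(\pi_R)\ge0$ gives $\gamma(\partial R)\ge1$ for every feasible $R$. □

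Only condition iii) of Proposition 2 depends on the processors other than $u$, and it often holds automatically. Call $v\ne u$ *critical* if it is both the source of a move of $E(u)\cup\{r\}$ and the target of one. Let $\bar w$ be the largest weight in $E(u)$. Put $\omega=0$ if $r\in E(u)$, and $\omega=w_r$ otherwise.

**Proposition 4** *Let (4) be reduced, and let $k\in N$ satisfy $\bar e_k\in\Pi$ and $\lambda_k<\infty$. Condition iii) holds for $k$ if $\lambda_k\le0$, or if $C_v\ge\lambda_k+2\bar w+\omega$ for every critical $v$. In particular, i) implies iii) when no processor is critical.*

*Proof.* We may assume that $k\in T(u)$. Let $R$ attain $\lambda_k$. If $\lambda_k\le0$, then $R\cup V_k$ is feasible, so $\gamma_k=0$ and $\{k\}$ is a branch. By Lemma 1, inserting $k$ right after $r$ in $\pi_R$ gives the required program.

Suppose that $\lambda_k>0$. Let $L_1$ be the prefix of $\pi_R$ formed by its moves in $T(u)$, followed by an ordering of $V_k$ that follows the tree. Let $L_2$ be the rest of $\pi_R$. Merge the two lists by migrating the next move of $L_1$ if there is one and it fits on $u$, and the next move of $L_2$ otherwise. Since $w(T(u))\le C_u$, this never gets stuck, and $u$ is never overloaded.

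Since $R$ is feasible, the moves of $L_1$ that precede $V_k$ are performed first. So $\pi_R$ is a subsequence of the result. The listed moves of $E(u)$ weigh $C_u+\lambda_k>C_u$ in total. Hence $k$, which is last in $L_1$, comes after the first move of $L_2$. Now $p(k)$ is either in $L_1$ or is that first move. Thus $\delta_{\bar e_k}=1$ and $\xi=\chi^{\partial R}$.

It remains to check (1) for $v\ne u$. If $v$ is not critical, its load is bounded by $w(S(v))$ or by $w(T(v))$. If $v$ is critical, its load only rises at a move of $L_2$. When $L_1$ is exhausted at that point, the load is at most $w(T(v))$. Otherwise, the next move of $L_1$ does not fit, so the load of $u$ exceeds $C_u-\bar w$. The listed moves of $E(u)$ located outside $u$ then weigh less than $\lambda_k+\bar w$ before the step, and less than $\lambda_k+2\bar w$ after it. The only other move that can be on $v$ is $r$, which adds at most $\omega$.

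For the last claim, note that i) makes every $\lambda_k$ finite. A facet $\gamma^Ty=1$ of $Q$ lies in no hyperplane $y_k=0$, and the moves of $N\setminus N_1$ belong to the boundary of every feasible set. □

We shall use this result through the hypothesis
$$C_v\ge3\bar w+\omega\quad\text{for every critical }v. \tag{H}$$
It holds for all $r\in E(u)$ if no weight exceeds one third of any capacity. It holds for all $r\in M$ if no weight exceeds one quarter of any capacity.

### 3.2 Facets from the knapsack polytope

For the star, the substitution $x=\mathbf 1-y$ turns $Q$ into the knapsack polytope
$$KP(u,r)=\operatorname{conv}\{x\in\{0,1\}^{N_1}:w^Tx\le\kappa\}.$$
Let $\alpha^Tx\le\alpha_0$ be valid for it, with $\alpha\ge0$ and $\alpha(N_1)>\alpha_0$. Every *nontrivial* facet, that is, every facet other than a bound on a variable, has this form. With $\gamma=\alpha/(\alpha(N_1)-\alpha_0)$, inequality (4) becomes
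$$\sum_{a\in N_1\cap T(u)}\alpha_a\delta_{ar}+\sum_{b\in N_1\cap S(u)}\alpha_b\delta_{rb}\le\alpha_0z_r. \tag{9}$$
The tight sets are the sets $R\subseteq N_1$ with $w(R)\le\kappa$ and $\alpha(R)=\alpha_0$.

**Proposition 5** *Inequality (9) defines a facet of $P$ if and only if*

*i) $\alpha^Tx\le\alpha_0$ defines a facet of $KP(u,r)$;*

*ii) for every $k\in N\cap T(u)$ with $(r,k)\in\Pi$, there are a tight set $R\not\ni k$ and a set $X\subseteq R\cap S(u)$ such that*
$$\begin{aligned}
w_k+w\big((R\cup\{r\})\cap T(u)\big)+w\big((R\cap S(u))\setminus X\big)&\le C_u,\\
w_k+w\big((X\cup\{r\})\cap T(s_k)\big)&\le C_{s_k};
\end{aligned}\tag{10}$$

*iii) the same holds for every $k\in N\cap S(u)$ with $(k,r)\in\Pi$, with $S$ and $T$ exchanged and $t_k$ in place of $s_k$.*

*Proof.* Condition ii) of Proposition 2 is void for a star. By reversal, it suffices to translate its condition iii) for $k\in T(u)$.

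Given a tight program with $r$ before $k$ and core $R\cup\{r\}$, let $X$ be the part of $R\cap S(u)$ that precedes $k$. The load of $u$ just after $k$ and the load of $s_k$ just before $k$ give (10).

Conversely, given (10), list $R\cap T(u)$, then $r$, $X$, $k$, and the rest of $R$. The load of $u$ peaks at $r$, where it is within capacity because $R$ is feasible, or just after $k$, where (10) applies. Before $r$, the load of a processor $v\ne u$ is at most $w(S(v))$. After $r$ it is at most $w(T(v))$, except for $v=s_k$ until $k$ leaves, where (10) applies again. The program is thus admissible, and it is tight. □

**Proposition 6** *Under (H), inequality (9) defines a facet of $P$ if and only if $\alpha^Tx\le\alpha_0$ defines a facet of $KP(u,r)$. The factor 3 in (H) cannot be replaced by a smaller constant, even with two processors.*

*Proof.* For a knapsack facet, each $\lambda_k$ is finite, and then $\lambda_k\le w_k\le\bar w$. Propositions 2 and 4 give the first claim.

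For the second, take processors $u,v$ with $C_u=3L+1$ and $C_v=3L$. Three moves $b_1,b_2,b_3$ of weight $L$ go from $u$ to $v$. Moves $a$ and $r$, of weights $L+1$ and 1, go from $v$ to $u$. The inequality $2x_a+x_{b_1}+x_{b_2}+x_{b_3}\le3$ defines a facet of $KP(u,r)$, with tight sets $\{a,b_i\}$, $i=1,2,3$, and $\{b_1,b_2,b_3\}$. For $k=a$, (10) requires both $|X|\ge2$ and $|X|\le1$. So (9) is not facet-defining, although $C_v/\bar w$ tends to 3 as $L$ grows. □

Without (H), the subset condition (10) is hard to decide.

**Proposition 7** *Given a nontrivial facet of $KP(u,r)$, it is NP-hard to decide whether (9) defines a facet of $P$, even with two processors.*

*Proof.* We reduce from PARTITION [8], with positive integers $\sigma_1,\dots,\sigma_q$ of sum $2\Sigma$. We may assume that $q\ge2$ and that all $\sigma_i\le\Sigma$. Put $L=\Sigma+1$ and $W=qL+\Sigma$.

From $u$ to $v$ go $q$ *light* moves of weight $L$ and $q$ *heavy* moves of weights $L+\sigma_i$. From $v$ to $u$ go $a$ and $r$, of weights $W$ and 1. Let $C_u=2W+1$ and $C_v=2W$.

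Any $q+1$ moves of $S(u)$ weigh more than $W$, so $qx_a+\sum_{b\in S(u)}x_b\le2q$ is valid for $KP(u,r)$. Its tight sets include $S(u)$ and the sets $\{a\}\cup Y$, where $Y\subseteq S(u)$ has $q$ moves, at most one of them heavy. These sets determine the coefficients up to a factor, so the inequality defines a facet of $KP(u,r)$.

For $b\in S(u)$, choose such a set $Y$ avoiding $b$. Since $w_b<W$, the program $b,a,r,Y$ is admissible, and it is tight with $b$ before $r$. So only $k=a$ is in question. For it, $R=S(u)$ and (10) reads $w(X)=W$. Such an $X$ must have exactly $q$ elements, and it exists if and only if some of the $\sigma_i$ sum to $\Sigma$. □

### 3.3 Tree cover inequalities

Consider a load tree and a rooted set $D\subseteq N_1$ with $\lambda=w(D)-\kappa>0$, such that each move of $N\setminus D$ is a branch on its own. No feasible set contains $D$, so $\gamma=\chi^D$ gives the reduced *tree cover inequality*
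$$\sum_{k\in D}\xi_k\ge z_r. \tag{11}$$

**Proposition 8** *Inequality (11) defines a facet of $P$ if and only if condition iii) of Proposition 2 holds and*

*a) $w_k\ge\lambda$ for every $k\in D$ with at most one child;*

*b) $w_m\le\max_{k\in D}w(V_k)-\lambda$ for every $m\in N_1\setminus D$.*

*Under (H), conditions a) and b) alone are necessary and sufficient.*

*Proof.* The tight sets are the sets $(D\setminus V_k)\cup Y$ with $k\in D$, $Y\subseteq N_1\setminus D$ and $w(Y)\le w(V_k)-\lambda$. If a leaf $k$ violates a), the corresponding face of $Q$ lies in $y_k=0$. If $m$ violates b), it lies in $y_m=1$. In either case it is not a facet.

Otherwise, the sets $D\setminus V_k$, $k\in D$, together with one tight set having $Y=\{m\}$ for each $m\in N_1\setminus D$, give $|N_1|$ linearly independent vertices of this face. So condition i) of Proposition 2 holds, and $\lambda_k=\lambda$ for $k\in D$.

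Condition ii) then reads $w_k\ge\lambda$ if $k$ has one child. It is automatic if $k$ has several, because $V_k\setminus V_j$ contains a leaf.

Finally, a) gives $\lambda\le\bar w$, and $\lambda_m\le w_m$ for $m\in N\setminus D$. Under (H), Proposition 4 thus gives iii). □

Let us recover the characterization of [9]. Suppose that $P$ is full-dimensional, so that $\Pi$ contains all pairs and $N_1=N$. For the star with $u=s_r$ and $D=A\cup B$, inequality (11) is (2). Conditions a) and b) are the classical ones for knapsack covers [2, 4, 13], listed as i), ii) and iv) in [9, Proposition 13]. Assume them, and consider condition iii) of Proposition 2.

- For $k\notin D$ it holds, because $\lambda_k\le0$ by b).
- For $k\in B$ it holds, as shown by the program $A\setminus\{a\},k,a,r,B\setminus\{k\}$, with any $a\in A$.
- For $k\in A$, we may take $R=D\setminus\{k\}$ in (10), whose first line becomes $w_r+w(X)\ge\lambda$. If $w_r\ge\lambda$, then $X=\emptyset$ works. Otherwise $B\ne\emptyset$, and by a) it suffices to try the one-element sets $X$.

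So the condition fails exactly when $w_r<\lambda$ and some $k\in A$ has $B\cup\{r\}\subseteq T(s_k)$ and $w_k+w_r+\min_{b\in B}w_b>C_{s_k}$. This is the case excluded by condition iii) of [9, Proposition 13]. Reversal gives [9, Proposition 14].

Even a single cover can yield many new facets. Let $q\ge2$ unit moves go from $v$ to $u$ and $q$ unit moves from $u$ to a third processor, with $C_u=2q-1$. There are only $n=2q$ inequalities (2). Fix $r$ and take $D=N$. No processor is critical, and (T2) holds for every tree. By Proposition 8, each tree satisfying (T1) gives a facet, and these facets are distinct by Lemma 1. By Cayley's formula, there are $(q+1)^{q-1}q^{q-2}=n^{(1-o(1))n}$ of them.

### 3.4 Separation and strength

The following result extends the pseudo-polynomial separation of (2) given in [9]. It uses the dynamic program for tree knapsacks of Johnson and Niemi [6].

**Proposition 9** *Let $\delta^\star$ be a nonnegative rational point satisfying $\delta_{ij}+\delta_{ji}+\delta_{ii}\le1$ for all $i\ne j$. At $\delta^\star$, the class of all inequalities (4) of a given load tree can be separated in pseudo-polynomial time. So can the class of all inequalities (9), over all $u$ and $r$.*

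*Proof.* List $N$ in depth-first preorder as $k_1,\dots,k_{|N|}$. Build a network on the nodes $(t,d)$, with $1\le t\le|N|+1$ and $0\le d\le\kappa$. For $t\le|N|$, join $(t,d)$ to $(t+1,d+w_{k_t})$, when this node exists, by an arc of length 0. Also join it to $(t+|V_{k_t}|,d)$ by an arc of length $\gamma_{k_t}$.

The paths from $(1,0)$ to the last layer correspond to the feasible sets $R$ and have length $\gamma(\partial R)$. They all have length at least 1 exactly when there are node potentials, equal to 0 at $(1,0)$ and to 1 on the last layer, that increase along each arc by at most its length.

The vectors $\gamma$ allowed in Proposition 1 therefore form a projection of a polyhedron with $O(n(\kappa+1))$ variables and constraints. If it is nonempty, we minimize $\gamma^T\xi(\delta^\star)$ over it by linear programming. The minimum exists because $\xi(\delta^\star)\ge0$, and it remains to compare it with $z_r(\delta^\star)$. For (9), we do this for each of the $n|U|$ stars. □

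**Proposition 10** *For each $q\ge3$ there is an instance with $2q$ moves, unit costs and optimum 1, on which the inequalities of the uncapacitated polytope of [11], the capacity inequalities of [9] and all inequalities (2) together give the bound 0. Adding $2q$ facet-defining inequalities (9) gives the bound 1.*

*Proof.* Two processors of capacity $2q+1$ send each other $q$ moves of weight 2. Interrupting one move and alternating directions gives an admissible program of cost 1.

Consider the point with $\delta_{mm}=0$ and $\delta_{ij}=1/2$ for $i\ne j$. It is the midpoint of two opposite linear orders, so it lies in the uncapacitated polytope. The capacity inequality of a move $m$ is
$$w_mz_m+\sum_{a\in T(t_m)\setminus\{m\}}w_a\delta_{am}-\sum_{b\in S(t_m)}w_b(\delta_{bb}+\delta_{bm})\le K_{t_m},$$
which here reads $2+(q-1)-q\le1$. The point also satisfies every inequality (2), since $|A|+|B|\ge q\ge2$. Its cost is 0.

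For each $r$, with $u=t_r$, the inequality $\sum_{k\in N}x_k\le q-1$ defines a facet of $KP(u,r)$. As $2q+1\ge6$, it gives a facet of $P$ by Proposition 6. Every ordered pair of moves occurs in exactly one of these $2q$ inequalities. Let $I=\sum_m\delta_{mm}$. Summing them, and summing the inequalities $\delta_{ij}+\delta_{ji}+\delta_{ii}+\delta_{jj}\ge1$ of [11], we get
$$q(2q-1)-(2q-1)I\le\sum_{i\ne j}\delta_{ij}\le(q-1)(2q-I).$$
Hence $I\ge1$. □

## 4 Conclusion

We have determined, for every instance, the facets of $P$ that are supported by a load tree, contain the empty program and involve at least three moves. The cover facets of Kerivin and Sirdey arise as the case of a star with unit coefficients. Under (H), the class also contains a facet for every nontrivial facet of $KP(u,r)$.

Two questions are not settled here: the facet conditions for trees that violate (T2), and the complexity of separation when the tree is not given. It also remains to test the inequalities (9) and (11) within the branch-and-cut algorithm of [12].
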